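\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\title{Recentered Gradient Sliding: Cube-Root Communication Complexity under Relative Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TIGER method of Dvinskikh, Novitskii, Obzherin and Gasnikov solves relatively strongly convex distributed problems in $O((1+\sqrt{\delta_\omega/\mu})\log(1/\varepsilon))$ rounds. Its parameter $\delta_\omega$ reflects the largest curvature of the distance-generating function $\omega$, and it grows like $1/\alpha$ on a simplex truncated at level $\alpha$. We remove this dependence. We assume only that the curvature of the communicated correction, which may be nonconvex, is bounded in absolute value by $\delta\norm{\cdot}^2+\lambda\nabla^2\omega$. In dimension $d$ we obtain
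\[
\widetilde O\bigl((1+\sqrt{\delta/\mu}+(\lambda d/\mu)^{1/3})\log(1/\varepsilon)\bigr)
\]
rounds for a class of geometries that contains the Shannon, Tsallis and von Neumann entropies and the logarithmic barriers of polytopes and spectrahedra. Arbitrary convex constraints and nonsmooth server terms are allowed. For $\lambda=0$ the bound holds in every geometry, has no hidden logarithms, and contains the TIGER theorem. A lower bound for deterministic methods shows that the cube-root term is sharp up to logarithms.
\end{abstract}

\noindent\textbf{Keywords:} distributed optimization; gradient sliding; relative similarity; Bregman geometry; volumetric barrier; Steiner point.

\section{Introduction}

A server and $n-1$ other agents wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \Phi(x):=F(x)+r(x).
\end{equation}
Here $F$ is a weighted average of local losses $f_1,\dots,f_n$, the set $\X$ is closed and convex of dimension $d$, and $r$ is a convex regularizer. The server knows $q:=f_1+r$. Each gradient of the correction $p:=F-f_1$ costs one communication round.

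Suppose that $\Phi$ is $\mu$-strongly convex relative to a function $\omega$. Dvinskikh et al.~\cite[Theorem~3.4]{tiger} prove that
\begin{equation}\label{eq:tiger}
O\bigl((1+\sqrt{\delta_\omega/\mu})\log(1/\varepsilon)\bigr)
\end{equation}
rounds suffice if $\beta\omega-p$ has a $1/\delta_\omega$-cocoercive gradient for some $\beta\ge0$. This condition charges the method for the curvature of $\beta\omega$. For entropies and barriers that curvature is unbounded near the boundary. On a simplex with coordinates at least $\alpha$, the parameter $\delta_\omega$ can therefore exceed the similarity constant by a factor of order $1/\alpha>d$.

Our goal is a bound that involves similarity alone. We allow similarity to be measured relative to $\omega$, so that the losses may differ more where $\omega$ is more curved. We call the resulting method \emph{recentered gradient sliding} (RGS).

\paragraph{Contributions.}
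\begin{itemize}
\item \textbf{Acceleration under relative similarity.} Our main result, Theorem~\ref{thm:main}, replaces $\sqrt{\delta_\omega/\mu}$ by $\sqrt{\delta/\mu}+(\lambda d/\mu)^{1/3}$, up to logarithms. The constants $\delta$ and $\lambda$ measure the norm part and the relative part of the similarity. One argument covers scalar and matrix entropies and barriers. Its main step, Lemma~\ref{lem:anchor}, builds from $\omega$ a regularizer whose inverse Hessian has trace $O(d\log^2(2d))$ in the local metric.
\item \textbf{No cocoercivity condition.} For $\lambda=0$ we obtain $O((1+\sqrt{\delta/\mu})\log(1/\varepsilon))$ in every geometry (Theorem~\ref{thm:norm}). This implies~\eqref{eq:tiger}. In the barycenter application of~\cite{tiger} it removes a factor $\alpha^{-1/2}$.
\item \textbf{A dimension-free rate at high accuracy.} The cube-root term need only be paid in an initial phase whose length does not depend on $\varepsilon$ (Corollary~\ref{cor:high}).
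\item \textbf{Sharpness.} Deterministic methods need $\widetilde\Omega((\lambda d/\mu)^{1/3})$ queries in both entropy and barrier geometry, over a polynomial range of dimensions (Proposition~\ref{prop:lower}).
\end{itemize}
The agents return only gradients, as in~\cite{tiger}. Our bounds count communication and do not bound the server's work, which is heavier than in TIGER. In particular, for $\lambda>0$ the server evaluates Gaussian expectations, and we treat these as exact.

\subsection{Related work}

\paragraph{Acceleration under similarity.}
In Euclidean geometry the square-root rate is attained by Kovalev et al.~\cite{ogs} and matches the lower bound of Arjevani and Shamir~\cite{as}. SPAG~\cite{spag} works in a Bregman geometry, but its global guarantee involves the variation of the Hessian of the reference function. Theorem~\ref{thm:norm} combines sliding with a squared-norm proximal step. Such steps were used for non-Euclidean accelerated proximal methods by Contreras, Guzm\'an and Mart\'inez-Rubio~\cite{cgm}.

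\paragraph{Relative smoothness.}
Bregman gradient methods depend linearly on the relative condition number~\cite{lfn}. Known accelerated guarantees involve a triangle-scaling gain~\cite{hrx} or a bound on the distortion of the local norm~\cite{scieur}. For entropies and barriers these quantities are not uniformly bounded. Dimension-free acceleration is impossible for general kernels~\cite{dtdb}, and even for the entropy~\cite{ao}. Our lower bound uses the resisting oracle of Aguirre and Ostrovskii~\cite{ao} with a different smoothing.

\paragraph{Steiner points and volumetric centers.}
Bubeck et al.~\cite{bklls} showed that Steiner points of nested sets move little, and Sellke~\cite{sellke} introduced a version for functions. Mart\'inez-Rubio and Guzm\'an~\cite{mg} brought such selectors, including averages of Gaussian-perturbed regularized minimizers, into first-order optimization. The resulting cube-root acceleration is due to Mart\'inez-Rubio et al.~\cite{mbgm} and Loginov et al.~\cite{loginov}, and these are the closest works in technique. In particular, \cite{loginov} obtains $\widetilde O((L/\mu)^{1/3}\log(1/\varepsilon))$ queries for objectives that are $L$-smooth in $\ell_2$ and $\mu$-strongly convex in $\ell_1$. That result needs smoothness of the whole objective in one fixed metric, so in our setting $L$ would again grow with $1/\alpha$.

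Section~\ref{sec:sliding} adapts this mechanism to a nonconvex correction with a gradient-only oracle. It uses a damped step in the spirit of Carmon et al.~\cite{chjjs}. Section~\ref{sec:recenter} then removes the fixed metric. Its outer loop is a contracting proximal scheme, as in Doikov and Nesterov~\cite{dn}, and it uses an analogue of Vaidya's volumetric barrier~\cite{vaidya}.

\paragraph{Organization.}
Section~\ref{sec:prelim} states the assumptions. Sections~\ref{sec:sliding} and~\ref{sec:recenter} describe the inner and outer loops. Section~\ref{sec:cases} gives examples, the lower bound and the barycenter application. Longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Similarity}

We identify the affine hull of $\X$ with $\R^d$, $d\ge1$, and take all derivatives there. Thus $\X$ has nonempty interior. The function $p$ is continuously differentiable on $\X$. The function $q$ is closed and convex with domain $\X$. We write $x^\star$ for the minimizer of $\Phi=p+q$ and $\Phi^\star$ for the minimum.

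For a differentiable $h$, put $D_h(x,y):=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$. The distance-generating function $\omega$ is continuously differentiable on $\X$ and satisfies $D_\omega(x,y)\ge\frac12\norm{x-y}^2$.

\begin{assumption}[Relative strong convexity]\label{ass:sc}
The function $\Phi-\mu\omega$ is convex on $\X$ for some $\mu>0$.
\end{assumption}

This is Assumption~2.1 of~\cite{tiger}, written without subgradients.

\begin{assumption}[Mixed similarity]\label{ass:sim}
There are $\delta,\lambda\ge0$ such that, for all $x,y\in\X$,
\[
|\ip{\nabla p(x)-\nabla p(y)}{x-y}|\le\delta\norm{x-y}^2+\lambda\ip{\nabla\omega(x)-\nabla\omega(y)}{x-y}.
\]
\end{assumption}

The server knows $\mu,\delta,\lambda$, a starting point $x_0$, and a positive number
\begin{equation}\label{eq:B0}
B_0\ge\Phi(x_0)-\Phi^\star+\mu D_\omega(x^\star,x_0).
\end{equation}
By~\cite[Proposition~A.2]{tiger}, the value $4\norm{g_0}_*^2/\mu$ satisfies~\eqref{eq:B0} for any $g_0\in\nabla p(x_0)+\partial q(x_0)$.

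\subsection{Regular distance-generating functions}

The next condition is needed only for the relative part of the similarity.

\begin{assumption}[Regular geometry]\label{ass:reg}
The set $\X$ is compact and $\omega$ is $C^4$ near $\X$. With $H:=\nabla^2\omega$:
\begin{enumerate}
\item[(i)] $H((1-s)x+sy)\preceq(1-s)^{-2}H(x)$ for all $x,y\in\X$ and $0\le s<1$;
\item[(ii)] the function $V:=\log\det H$ is convex on $\X$.
\end{enumerate}
\end{assumption}

Neither condition bounds the ratio between the Hessians at two arbitrary points. Both are verified for the standard kernels in Proposition~\ref{prop:examples}.

\section{The sliding procedure}\label{sec:sliding}

\subsection{Auxiliary problem and local step}

The inner loop minimizes a function $\Psi=P+Q$ on a nonempty closed convex set $\K\subseteq\X$. Here $P$ is $C^1$, and each gradient of $P$ costs one round. The server knows $Q=Q_0+Q_1$, where $Q_0$ is closed and convex with domain $\K$ and $Q_1$ is $C^1$. We require that $Q_1=0$ or that $\K$ be compact, and we write $\partial Q:=\partial Q_0+\nabla Q_1$.

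The server is also given a $C^1$ function $h$, a norm $|\cdot|$, a matrix $A\succeq0$ and numbers $\kappa,\nu\ge1$. Define the norm $N$ by $N(u)^2:=|u|^2+u^\top Au$, and let $N_*$ be its dual. We assume the following for all $x,y\in\K$.
\begin{enumerate}
\item[(C1)] $\Psi-h$ is convex on $\K$, and $|x-y|^2\le2\kappa D_h(x,y)$.
\item[(C2)] $N_*(\nabla P(x)-\nabla P(y))\le2N(x-y)$.
\item[(C3)] Either $A=0$, or $h$ is $C^2$ with $\nabla^2h(x)\succ0$ and $\tr(A\,\nabla^2h(x)^{-1})\le\nu$.
\end{enumerate}

A \emph{local step} at $y\in\K$ first queries $\nabla P(y)$. The server then finds an approximate stationary point of $\ip{\nabla P(y)}{\cdot}+Q+3N(\cdot-y)^2$. That is, it finds $z\in\K$ and
\[
j\in\partial(3N^2)(z-y),\qquad e\in\nabla P(y)+\partial Q(z)+j,
\]
with $N_*(e)$ below a given tolerance. A global minimizer exists and gives $e=0$. A second query yields
\[
g:=e-j+\nabla P(z)-\nabla P(y)\ \in\ \nabla P(z)+\partial Q(z).
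\]

\begin{lemma}[Local step]\label{lem:step}
For every $u\in\K$,
\begin{align}
\Psi(u)&\ge\Psi(z)+\ip g{u-z}+D_h(u,z),\label{eq:cut}\\
\ip g{u-z}&\ge-6N(u-y)^2-N_*(e)^2.\label{eq:step}
\end{align}
\end{lemma}

\subsection{Controlling the movement of the model}

A \emph{model} is a function $M$ on $\K$ such that $M-h$ is a maximum of finitely many affine functions. Put $\gap(M):=-\min_\K M$. For $v\in\K$, we call the pair $(v,M)$ \emph{valid at $u$} if
\[
M(u)\le\Psi(u)-\Psi(v).
\]
Validity at the minimizer of $\Psi$ implies $\Psi(v)-\min_\K\Psi\le\gap(M)$.

Let $\tau$ be the largest number in $(0,\frac12]$ such that
\begin{equation}\label{eq:tau}
3\kappa\tau^2+6\nu\tau^3\log(1+1/\tau)\le\tfrac18.
\end{equation}
Then $\tau^{-1}=O(\sqrt\kappa+(\nu\log(1+\nu))^{1/3})$.

Fix an accuracy level $B>0$, and let $\xi$ be a centered Gaussian vector with covariance $BA/(8\nu)$. Define $M^*(\xi):=\max_{u\in\K}\{\ip\xi u-M(u)\}$, and let $Y_M$ be the maximizer, which is unique. The \emph{potential} and the \emph{Steiner point} of $M$ are
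\[
\varphi(M):=\E M^*(\xi),\qquad c(M):=\E Y_M\in\K.
\]
When $A=0$, they are simply the gap and the minimizer of $M$.

\begin{lemma}[Potential and movement]\label{lem:move}
Let $M$ and $M'$ be models.
\begin{enumerate}
\item[(a)] $\E\ip\xi{Y_M}\le B/8$, and $\gap(M)\le\varphi(M)\le\gap(M)+B/8$.
\item[(b)] If $M'\ge M$ and $\varphi(M)-\varphi(M')\le\tau B/4$, then $6\tau^2N(c(M')-c(M))^2\le\tau B/8$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm}

\begin{algorithm}[Halving the gap]\label{alg:halve}
The input is $B>0$ and a pair $(v,M)$ with $\gap(M)\le B$. While $\gap(M)>B/2$, repeat:
\begin{enumerate}
\item Make a local step at $y:=v+\tau(c(M)-v)$ with $N_*(e)^2\le\tau B/8$, obtaining $z$ and $g$.
\item Put $U(u):=\max\{0,\ \ip g{u-v}+D_h(u,z)-M(u)\}$.
\item Take the largest $\theta\in[0,1]$ with $\varphi(M)-\varphi(M+\theta U)\le\tau B/4$.
\item Replace $(v,M)$ by $\bigl(v+\theta(z-v),\ M+\theta U+\theta\ip g{v-z}\bigr)$.
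\end{enumerate}
\end{algorithm}

The function $M+\theta U$ is a convex combination of the models $M$ and $M+U$, so it is again a model.

\subsection{Convergence guarantee}

\begin{proposition}[Inner loop]\label{prop:inner}
Assume (C1)--(C3).
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:halve} stops within $2\lceil5/\tau\rceil$ rounds. Its output is valid at every point at which its input is valid.
\item[(b)] Suppose that $y\in\K$ and $R>0$ satisfy $N(u-y)^2\le R$ for all $u\in\K$. For any $\zeta>0$, a pair that is valid on all of $\K$ and has gap at most $\zeta$ can be found in $O(\tau^{-1}\log(2+R/\zeta))$ rounds.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof idea.}
The damping in step~3 keeps the movement of the Steiner point small enough for~\eqref{eq:step} to absorb it. If $\theta=1$, this gives an accelerated step. If $\theta<1$, the new cut has already lowered the potential. In both cases $\varphi$ decreases by at least $\tau B/8$. Appendix~\ref{app:inner} proves the two lemmas and the proposition.

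\subsection{Communication complexity under norm similarity}

\begin{theorem}[Arbitrary geometry]\label{thm:norm}
Let Assumptions~\ref{ass:sc} and~\ref{ass:sim} hold with $\lambda=0$. From any $x_0\in\X$, a point $v$ with $\Phi(v)-\Phi^\star\le\varepsilon$ is found in
\[
O\left(\Bigl(1+\sqrt{\delta/\mu}\Bigr)\log\Bigl(1+\frac{B_0}\varepsilon\Bigr)\right)
\]
rounds.
\end{theorem}

\begin{proof}
Take $\K=\X$, $P=p$, $Q=q$, $h=\mu\omega$, $A=0$ and $\nu=1$. Put $|u|^2=(\delta+\mu)\norm u^2$ and $\kappa=1+\delta/\mu$. Conditions (C1) and (C3) are immediate, and (C2) follows from Lemma~\ref{lem:polar}. By~\eqref{eq:B0}, the pair $(x_0,\ \mu D_\omega(\cdot,x_0)-B_0)$ is valid at $x^\star$. Its gap is $B_0$. Apply Algorithm~\ref{alg:halve} with $B=B_0,B_0/2,\dots$ until the gap is at most $\varepsilon$.
\end{proof}

To recover~\eqref{eq:tiger}, write $\Phi=(p-\beta\omega)+(q+\beta\omega)$. The cocoercivity assumption of~\cite{tiger} makes $\nabla(p-\beta\omega)$ Lipschitz with constant $\delta_\omega$. Theorem~\ref{thm:norm} therefore applies to this splitting with $\delta=\delta_\omega$.

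\section{Recentering under relative similarity}\label{sec:recenter}

Assumption~\ref{ass:reg} is in force throughout this section. We would like to take $A$ proportional to $H(w)$ for a suitable point $w$. The difficulty is condition (C3), because $\tr(H(w)H(x)^{-1})$ can be much larger than $d$. We address it by choosing $w$ with the help of $V$ and by adding a regularizer.

\subsection{Anchors and the multiscale regularizer}

A point $w$ of a convex set $\K\subseteq\X$ is an \emph{anchor} of $\K$ if
\begin{equation}\label{eq:anchor}
V(w+s(x-w))\ge V(w)-16ds-\tfrac1{25}\qquad(x\in\K,\ 0\le s\le1).
\end{equation}
For example, a minimizer of $V$ on $\K$ is an anchor. With $J:=\lceil\log_2(48d)\rceil$, define the convex function
\[
\rho_w(x):=\frac1{4J}\sum_{l=1}^J2^lD_\omega\bigl(w+2^{-l}(x-w),\,w\bigr).
\]
Convexity of $D_\omega(\cdot,w)$ gives
\begin{equation}\label{eq:rho}
0\le\rho_w(x)\le\tfrac14D_\omega(x,w).
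\end{equation}

\begin{lemma}[Geometry at an anchor]\label{lem:anchor}
Let $w$ be an anchor of $\K$, and let $x\in\K$. Then:
\begin{enumerate}
\item[(a)] $\tr\bigl(H(w)\,\nabla^2\rho_w(x)^{-1}\bigr)\le525\,dJ^2$;
\item[(b)] $D_\omega(w+s(x-w),w)\le\frac s2D_\omega(x,w)$ for $s=1/(100d)$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof idea.}
Move a fraction $s$ of the way from $w$ to $x$. No eigenvalue of the Hessian grows by more than a factor $e^{4s}$, while the log-determinant drops by at most about $ds$. Hence only $O(ds)$ eigenvalues can shrink by a constant factor. The term of $\rho_w$ at scale $s\approx k/d$ therefore controls the $k$th smallest eigenvalue, and the trace becomes a harmonic sum. The details are in Appendix~\ref{app:outer}.

\subsection{Algorithm}

Fix
\begin{equation}\label{eq:params}
|u|^2:=(\delta+\mu)\norm u^2,\qquad\kappa:=1+\delta/\mu,\qquad\nu:=1+4200\,\lambda dJ^2/\mu.
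\end{equation}

\begin{algorithm}[RGS]\label{alg:rgs}
Let $x_0=v_0$ minimize $V$ on $\X$, and let $B_0$ satisfy~\eqref{eq:B0}. Put $\K_0:=\{x\in\X:\mu D_\omega(x,x_0)\le4B_0\}$. For $k=0,1,\dots$:
\begin{enumerate}
\item Put $\eta_k:=B_k/(16d)$ and $\Psi_k:=G_k+\eta_kV$, where
\[
G_k(x):=2(\Phi-\mu\omega)\Bigl(\frac{v_k+x}2\Bigr)+\mu\omega(v_k)+\mu\omega(x)+\mu\rho_{x_k}(x).
\]
\item Apply Proposition~\ref{prop:inner}(b) to $\Psi_k$ on $\K_k$ with the data~\eqref{eq:params} and
\begin{gather*}
P(x)=2p\Bigl(\frac{v_k+x}2\Bigr),\qquad h=\mu\omega+\mu\rho_{x_k}+\eta_kV,\qquad A=8\lambda H(x_k),\\
y=x_k,\qquad R=8(\kappa+\nu)B_k,\qquad\zeta=B_k/(400d).
\end{gather*}
Call the resulting pair $(x_{k+1},M_k)$.
\item Put $v_{k+1}:=(v_k+x_{k+1})/2$ and $B_{k+1}:=\frac34B_k$.
\item With $\ell_k:=M_k-\eta_k(V-V(x_{k+1}))$, put
\[
\K_{k+1}:=\{x\in\K_k:\ \ell_k(x)\le B_k,\ \ \mu D_\omega(x,x_{k+1})\le4B_{k+1}\}.
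\]
\end{enumerate}
\end{algorithm}

All queries to $p$ are made at midpoints $(v_k+x)/2$, where the Hessian of $\omega$ is at most $16H(x_k)$. The term $\rho_{x_k}$ supplies the trace bound. The term $\eta_kV$ makes the next point an anchor.

\begin{lemma}[Outer iteration]\label{lem:outer}
Let Assumptions~\ref{ass:sc}--\ref{ass:reg} hold. For every $k$, step~2 satisfies the hypotheses of Proposition~\ref{prop:inner}(b). Moreover, $x_k$ is an anchor of $\K_k$, the point $x^\star$ lies in $\K_k$, and
\begin{equation}\label{eq:inv}
\Phi(v_k)-\Phi^\star+\frac\mu4D_\omega(x^\star,x_k)\le B_k.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:outer}.

\subsection{Communication complexity}

\begin{theorem}[Communication complexity of RGS]\label{thm:main}
Let Assumptions~\ref{ass:sc}--\ref{ass:reg} hold, and put $\Lambda:=\log(2+d+(\delta+\lambda)/\mu)$. Algorithm~\ref{alg:rgs} finds $v_k$ with $\Phi(v_k)-\Phi^\star\le\varepsilon$ in
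\[
\mathcal N(\varepsilon)=O\left(\Lambda\left[1+\sqrt{\frac\delta\mu}+\Lambda\Bigl(\frac{\lambda d}\mu\Bigr)^{1/3}\right]\log\Bigl(1+\frac{B_0}\varepsilon\Bigr)\right)
\]
rounds. The implied constant is absolute.
\end{theorem}

\begin{proof}
By~\eqref{eq:inv}, it suffices to make $O(\log(1+B_0/\varepsilon))$ outer iterations. In each of them $R/\zeta=3200d(\kappa+\nu)$, so step~2 takes $O(\Lambda/\tau)$ rounds. Both $J$ and $\log(1+\nu)$ are $O(\Lambda)$. Hence~\eqref{eq:tau} and~\eqref{eq:params} give $\tau^{-1}=O(1+\sqrt{\delta/\mu}+\Lambda(\lambda d/\mu)^{1/3})$.
\end{proof}

Once the Hessian is nearly constant on the remaining region, the dimension is no longer needed.

\begin{corollary}[High accuracy]\label{cor:high}
In the setting of Theorem~\ref{thm:main}, let $r_\omega>0$ be such that $D_\omega(x,y)\le r_\omega$ implies $\frac12H(y)\preceq H(x)\preceq2H(y)$. Put $\bar\kappa:=1+(\delta+4\lambda)/\mu$. Then accuracy $\varepsilon$ is reached in
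\[
\mathcal N(\mu r_\omega/4)+O\bigl(\sqrt{\bar\kappa}\,\log(2+\bar\kappa B_0/\varepsilon)\bigr)
\]
rounds.
\end{corollary}

\begin{proof}
Stop Algorithm~\ref{alg:rgs} as soon as $4B_k\le\mu r_\omega$. The set $\K:=\{x\in\X:\mu D_\omega(x,x_k)\le4B_k\}$ contains $x^\star$ and has nonempty interior. On it, $\frac12H(x_k)\preceq H\preceq2H(x_k)$. Take $\Psi=\Phi$, $P=p$, $h=\mu\omega$, $A=0$, $\nu=1$ and
\[
|u|^2=(\delta+\mu)\norm u^2+2\lambda u^\top H(x_k)u.
\]
Then (C1) holds with $\kappa=\bar\kappa$, and (C2) follows from Lemma~\ref{lem:polar}. Apply Proposition~\ref{prop:inner}(b) with $y=x_k$, $R=8\bar\kappa B_k$ and $\zeta=\varepsilon$.
\end{proof}

\section{Special cases and applications}\label{sec:cases}

\subsection{Entropy and barrier geometries}

\begin{proposition}[Regular kernels]\label{prop:examples}
Let $\X$ be compact and let $\nabla^2\omega\succ0$ on $\X$. Assumption~\ref{ass:reg} holds in each of the following cases.
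\begin{enumerate}
\item[(a)] $\omega(x)=\sum_ic_i\phi_i(a_i^\top x+b_i)$ is a finite sum with $c_i>0$, the affine forms are positive on $\X$, and $\phi_i''(t)=t^{-\vartheta_i}$ with $0\le\vartheta_i\le2$.
\item[(b)] $\omega(x)=-\log\det S(x)$, where $S$ is an affine symmetric matrix function that is positive definite on $\X$.
\item[(c)] $\omega(x)=\tr(S(x)\log S(x))$, with $S$ as in (b).
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:cases}. Case~(a) contains quadratics, the Shannon entropy, the Tsallis entropies of order in $(0,2]$, and weighted logarithmic barriers. It also contains the geometry induced by a Poisson or log-portfolio loss stored at the server. The number of terms in the sum does not enter Theorem~\ref{thm:main}.

\subsection{The truncated simplex}

Let $\Delta_m^\alpha:=\{x\in\R^m:\sum_ix_i=1,\ x_i\ge\alpha\}$ with $0<\alpha<1/m$, so that $d=m-1$. We use the $\ell_1$ norm. For the entropy $\sum_ix_i\log x_i$ and the barrier $-\sum_i\log x_i$, the uniform vector minimizes $V$ by symmetry and convexity. Corollary~\ref{cor:high} applies with $r_\omega=\alpha/8$ and $r_\omega=1/8$, respectively. Indeed, both $t\log t-t+1$ and $t-1-\log t$ exceed $1/8$ outside $[\frac12,2]$.

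\begin{table}[ht]
\centering
\caption{Rounds needed to halve the error bound on $\Delta_m^\alpha$ in entropy geometry. Logarithmic factors are omitted, and the nonzero similarity constant is at least $\mu$. Recall that $1/\alpha>d$.}\label{tab:compare}
\medskip
\begin{tabular}{lcc}
\toprule
Method & Norm similarity ($\lambda=0$) & Relative similarity ($\delta=0$)\\
\midrule
Bregman proximal gradient & $\delta/\mu$ & $\lambda/\mu$\\
Cutting planes~\cite{vaidya} & $d$ & $d$\\
TIGER~\cite{tiger} & $\sqrt{\delta/(\alpha\mu)}$ & $\sqrt{\lambda/(\alpha\mu)}$\\
\textbf{This paper} & $\sqrt{\delta/\mu}$ & $(\lambda d/\mu)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the bounds. Under relative similarity, our entry is the smallest whenever $\sqrt{\lambda/\mu}<d<(\lambda/\mu)^2$. For instance, at $\lambda/\mu=d$ it equals $d^{2/3}$, while every other entry is at least $d$.

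No choice of $\beta$ removes the factor $1/\alpha$ from the TIGER row. To see this, let $m\ge4$ be even, and let $\sigma\in\{\pm1\}^m$ have zero sum and $\sigma_1=\sigma_2$. The function $p(x)=\frac12\ip\sigma x^2$ satisfies Assumption~\ref{ass:sim} with $(\delta,\lambda)=(1,0)$ and with $(\delta,\lambda)=(0,1)$. Convexity of $\beta\omega-p$ at the uniform vector in direction $\sigma$ forces $\beta\ge1$. At a point with $x_1=x_2=\alpha$, the second derivative of $\beta\omega-p$ in the unit direction $(e_1-e_2)/2$ is $\beta/(2\alpha)$. Hence $\delta_\omega\ge1/(2\alpha)$.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\omega$ be the entropy $(\vartheta=1)$ or the barrier $(\vartheta=2)$ on $\Delta_m^\alpha$, with $\alpha\le1/(2m)$ and uniform $x_0$. Let $T$ be an integer with $32T\le m\le T^{1+1/\vartheta}$. There are $\mu,\lambda,B_0>0$ with
\[
\frac\lambda\mu=\frac{2^{12}\,T^3\log(m/T)}m
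\]
such that the following holds. For every deterministic method that makes fewer than $T$ queries to $(p,\nabla p)$, some instance with $q=\mu\omega$ satisfies~\eqref{eq:B0} and Assumptions~\ref{ass:sc}--\ref{ass:sim} with $\delta=0$, and the method's output has error greater than $B_0/8$.
\end{proposition}

The proof is in Appendix~\ref{app:cases}. Up to logarithms, the term $(\lambda d/\mu)^{1/3}$ is thus necessary at constant relative accuracy. For the entropy this holds in the whole range $\sqrt{\lambda/\mu}\lesssim d\lesssim(\lambda/\mu)^2$. For the barrier it holds in the range $\sqrt{\lambda/\mu}\lesssim d\lesssim\lambda/\mu$.

\subsection{Entropic Wasserstein barycenters}

Consider the problem of~\cite[Section~5.3]{tiger}. Here $\X=\Delta_m^\alpha$, $r=0$, $\omega$ is the entropy, and $f_i=W_\gamma(\cdot,a_i)$ is the transport cost to a positive histogram $a_i$ with entropic parameter $\gamma$. By~\cite[Lemma~5.3 and Proposition~D.2]{tiger}, the correction $p$ is smooth and Assumption~\ref{ass:sc} holds with $\mu=\gamma$. Define
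\[
\delta_\alpha:=\max_{x,u}\frac{|u^\top\nabla^2p(x)u|}{\norm u_1^2},\qquad
\lambda_\alpha:=\max_{x,u}\frac{|u^\top\nabla^2p(x)u|}{\sum_iu_i^2/x_i}\le\delta_\alpha,
\]
where $x\in\Delta_m^\alpha$ and $u\ne0$ has zero sum. The constant $\delta_\alpha$ is denoted $M_\alpha$ in~\cite{tiger}. Theorems~\ref{thm:norm} and~\ref{thm:main} give the following.

\begin{corollary}[Barycenters]
An $\varepsilon$-optimal barycenter can be computed in
\[
O\bigl((1+\sqrt{\delta_\alpha/\gamma})\log(1+B_0/\varepsilon)\bigr)
\quad\text{or}\quad
\widetilde O\bigl((1+(m\lambda_\alpha/\gamma)^{1/3})\log(1+B_0/\varepsilon)\bigr)
\]
rounds, whichever is smaller.
\end{corollary}

The bound in~\cite[Theorem~5.4]{tiger} involves the square root of $(1+1/\alpha)\delta_\alpha/\gamma$. Our first bound removes the factor $1+1/\alpha$. Since $m\lambda_\alpha\le\delta_\alpha/\alpha$, our second involves at most the cube root of the same quantity.

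\section{Conclusion}

The largest curvature of the distance-generating function need not enter the communication bound. Under norm similarity it can be removed in every geometry. Under relative similarity, recentering replaces it by the cube root of the dimension for the standard entropies and barriers. We have not determined the optimal logarithmic factors or the local work needed to attain this rate.

\appendix

\section{Proofs for the sliding procedure}\label{app:inner}

\subsection{Polarization and the local step}

\begin{lemma}\label{lem:polar}
Let $P$ be $C^1$ on a convex set with nonempty interior, and let $N$ be a norm. If $|\ip{\nabla P(x)-\nabla P(y)}{x-y}|\le N(x-y)^2$ on this set, then $N_*(\nabla P(x)-\nabla P(y))\le2N(x-y)$ on it.
\end{lemma}

\begin{proof}
By continuity we may take $x,y$ in the interior. Near the segment $[x,y]$, a sufficiently fine mollification of $P$ satisfies the same hypothesis. Its Hessian $S$ therefore obeys $|u^\top Su|\le N(u)^2$. For $N(u)=N(u')=1$, polarization gives
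\[
|u^\top Su'|\le\tfrac14\bigl(N(u+u')^2+N(u-u')^2\bigr)\le2.
\]
Integrate along the segment and let the mollification radius tend to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The directional derivative of the convex function $\Psi-h$ at $z$ along $u-z$ is at least $\ip{g-\nabla h(z)}{u-z}$. This gives~\eqref{eq:cut}.

Put $t=N(z-y)$, $a=N(u-y)$ and $b=N_*(e)$. Then $\ip j{z-y}=6t^2$ and $N_*(j)=6t$. By (C2), we have $\ip{g-e}{y-z}\ge4t^2$ and $N_*(g-e)\le8t$. Hence
\[
\ip g{u-z}\ge4t^2-8ta-b(t+a).
\]
Now use $8ta\le3t^2+\frac{16}3a^2$, $bt\le t^2+\frac14b^2$ and $ba\le\frac23a^2+\frac38b^2$.
\end{proof}

\subsection{Potential and movement}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Write $\xi=\sigma A^{1/2}Z$, where $Z$ is standard Gaussian and $\sigma^2=B/(8\nu)$. Since $M-h$ is convex, optimality of $Y=Y_M$ gives
\begin{equation}\label{eq:growth}
\ip\xi u-M(u)\le M^*(\xi)-D_h(u,Y)\qquad(u\in\K).
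\end{equation}
Let $\tilde Y$ be the maximizer for another vector $\tilde\xi$. Adding the two instances of~\eqref{eq:growth} gives
\begin{equation}\label{eq:mono}
\ip{\tilde\xi-\xi}{\tilde Y-Y}\ge\ip{\nabla h(\tilde Y)-\nabla h(Y)}{\tilde Y-Y}.
\end{equation}
By (C1), the map $Y=\nabla M^*(\xi)$ is therefore Lipschitz. In particular, all expectations below are finite.

(a) Suppose $A\ne0$, since otherwise there is nothing to prove. Let $u_i$ be the $i$th column of $\sigma A^{1/2}$, and let $\partial_i$ denote the derivative in $Z_i$. Wherever $Z\mapsto Y$ is differentiable, \eqref{eq:mono} gives
\[
\ip{u_i}{\partial_iY}\ge(\partial_iY)^\top\nabla^2h(Y)\,\partial_iY.
\]
By Cauchy--Schwarz, this implies $\ip{u_i}{\partial_iY}\le u_i^\top\nabla^2h(Y)^{-1}u_i$. Gaussian integration by parts and (C3) now give
\[
\E\ip\xi Y=\sum_i\E\ip{u_i}{\partial_iY}\le\sigma^2\nu=B/8.
\]
Thus $\varphi(M)=\E\ip\xi Y-\E M(Y)\le B/8+\gap(M)$. Jensen's inequality gives $\varphi(M)\ge M^*(0)=\gap(M)$.

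(b) Put $Y'=Y_{M'}$, $\Gamma(Z)=M^*(\xi)-(M')^*(\xi)$, $b=\E\Gamma\le\tau B/4$ and $u=c(M)-c(M')$. Since $M'\ge M$, inequality~\eqref{eq:growth} gives $\Gamma\ge D_h(Y',Y)\ge0$. By (C1) and Jensen's inequality,
\begin{equation}\label{eq:move1}
|u|^2\le2\kappa b\le\kappa\tau B/2.
\end{equation}

To bound $u^\top Au$, we may assume $A\ne0$ and $b>0$. Condition (C3) implies $A\preceq\nu\nabla^2h$ on $\K$. Hence $\nabla\Gamma=\sigma A^{1/2}(Y-Y')$ satisfies
\[
\norm{\nabla\Gamma}_2^2\le2\sigma^2\nu D_h(Y',Y)\le B\Gamma/4.
\]
The Gaussian Poincar\'e inequality then gives $\E\Gamma^2\le b^2+Bb/4$.

Let $\E'$ denote expectation under the density $\Gamma/b$ with respect to the law of $Z$. Integration by parts shows that $a:=\E'Z=\sigma A^{1/2}u/b$. By Jensen's inequality,
\[
\E'[\ip aZ-\log(\Gamma/b)]\le\log\E e^{\ip aZ}=\tfrac12\norm a_2^2.
\]
Rearranging and applying Jensen's inequality once more gives
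\[
\tfrac12\norm a_2^2\le\E'\log(\Gamma/b)\le\log(\E\Gamma^2/b^2).
\]
Therefore
\[
u^\top Au\le\frac{16\nu}B\,b^2\log\Bigl(1+\frac B{4b}\Bigr)\le\nu\tau^2B\log(1+1/\tau),
\]
because the middle expression increases with $b$. Add~\eqref{eq:move1}, multiply by $6\tau^2$, and use~\eqref{eq:tau}.
\end{proof}

\subsection{The inner loop}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
(a) Consider one iteration. Put $a=\ip g{v-z}$, and let $(v^+,M^+)$ be the new pair.

\emph{Step 3 is well defined.} The function $b(\theta):=\varphi(M)-\varphi(M+\theta U)$ is concave and nondecreasing. It satisfies $0\le b(\theta)\le\theta\,\E U(Y_M)$, and this expectation is finite because $U$ is piecewise affine. Hence $b$ is continuous on $[0,1]$. The chosen $\theta$ is therefore positive, and either $\theta=1$ or $b(\theta)=\tau B/4$.

\emph{Validity.} Suppose that $(v,M)$ is valid at $u$. By~\eqref{eq:cut} at the point $v$, we have $a\le\Psi(v)-\Psi(z)$. Using~\eqref{eq:cut} again at $u$,
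\[
M(u)+U(u)+a=\max\{M(u)+a,\ \ip g{u-z}+D_h(u,z)\}\le\Psi(u)-\Psi(z).
\]
Since $M^+=(1-\theta)M+\theta(M+U+a)$ and $\Psi$ is convex, $M^+(u)\le\Psi(u)-\Psi(v^+)$.

\emph{Progress.} Write $M'=M+\theta U$, $Y'=Y_{M'}$, $c'=c(M')$ and $b=b(\theta)$. From $M^*(\xi)\ge(M')^*(\xi)+\theta U(Y')$ we get $\E U(Y')\le b/\theta$. The definition of $U$ gives
\[
\ip g{Y'-v}\le M(Y')+U(Y')=M'(Y')+(1-\theta)U(Y').
\]
By Lemma~\ref{lem:move}(a), we have $\E M'(Y')\le B/8-\varphi(M)+b$ and $\varphi(M)\ge\gap(M)>B/2$. Taking expectations,
\[
\ip g{c'-v}\le-3B/8+b/\theta.
\]
Now apply~\eqref{eq:step} at $u=v+\tau(c'-v)$, for which $u-y=\tau(c'-c(M))$. Lemma~\ref{lem:move}(b) and the tolerance on $e$ give
\[
a+\tau\ip g{c'-v}\ge-\tau B/4.
\]
The last two displays imply $a\ge\tau B/8-\tau b/\theta$. Therefore
\[
\varphi(M)-\varphi(M^+)=b+\theta a\ge(1-\tau)b+\theta\tau B/8\ge\tau B/8.
\]
The last inequality holds when $\theta=1$. It also holds when $b=\tau B/4$, because $\tau\le\frac12$.

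Initially $\varphi\le9B/8$, and an iteration is made only when $\varphi>B/2$. So there are at most $\lceil5/\tau\rceil$ iterations, each using two rounds.

(b) Make a local step at $y$ with $N_*(e)^2\le R$, and put $M=\ip g{\cdot-z}+D_h(\cdot,z)$. The pair $(z,M)$ is valid on $\K$ by~\eqref{eq:cut}, and $\gap(M)\le7R$ by~\eqref{eq:step}. Apply part~(a) with $B=7R,7R/2,\dots$ until the gap is at most $\zeta$.
\end{proof}

\section{Proofs for the recentering scheme}\label{app:outer}

\subsection{Geometry at an anchor}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Write $w_t=w+t(x-w)$, and let $a_1(t)\le\dots\le a_d(t)$ be the eigenvalues of $H(w)^{-1}H(w_t)$. For $t\le\frac12$, Assumption~\ref{ass:reg}(i) gives $\log a_i(t)\le4t$. Also $\sum_i\log a_i(t)=V(w_t)-V(w)$. Hence~\eqref{eq:anchor} gives
\begin{equation}\label{eq:eig}
\sum_{i=1}^d\bigl(4t-\log a_i(t)\bigr)\le20dt+\tfrac1{25},
\end{equation}
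and every term of this sum is nonnegative.

(a) Fix $k\in\{1,\dots,d\}$, and choose $t=2^{-l}$ with $k/(48d)<t\le k/(24d)$. Then $1\le l\le J$. The right side of~\eqref{eq:eig} is at most $\frac56k+\frac1{25}<k$, so $a_k(t)>1/e$. Moreover,
\[
\nabla^2\rho_w(x)=\frac1{4J}\sum_{i=1}^J2^{-i}H(w_{2^{-i}})\succeq\frac t{4J}H(w_t).
\]
By monotonicity of eigenvalues, the $k$th smallest eigenvalue of $H(w)^{-1}\nabla^2\rho_w(x)$ is at least $k/(192e\,dJ)$. The sum of the reciprocals is therefore at most $192e\,dJ(1+\log d)\le525\,dJ^2$.

(b) Put $f(t)=\omega(w_t)$ and $s=1/(100d)$. For $t\le s$ we have $f''(t)\le e^{0.04}f''(0)$. For $t\le2s$, inequality~\eqref{eq:eig} gives $f''(t)\ge e^{-0.44}f''(0)$. Thus
\begin{align*}
D_\omega(w_s,w)&=\int_0^s(s-t)f''(t)\,dt\le0.53\,s^2f''(0),\\
D_\omega(x,w)&\ge\int_0^{2s}(1-t)f''(t)\,dt\ge2s\cdot0.98\,e^{-0.44}f''(0)\ge1.26\,sf''(0).
\end{align*}
The claim follows.
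\end{proof}

\subsection{The outer iteration}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
For $k=0$, the point $x_0$ is an anchor because it minimizes $V$. Inequality~\eqref{eq:inv} and the inclusion $x^\star\in\K_0$ follow from~\eqref{eq:B0}. Assume these three properties for some $k$, with $\K_k$ compact and convex.

\emph{Step 2 is admissible.} The function $\Psi_k-P$ is known to the server. It is the sum of the closed convex function $2q((v_k+\cdot)/2)$ and a $C^1$ function. Up to a constant, $\Psi_k-h$ equals $2(\Phi-\mu\omega)((v_k+\cdot)/2)$, which is convex. Since $\rho_{x_k}$ and $V$ are convex, $D_h\ge\mu D_\omega$. This proves (C1).

Either $v_k=x_k$, or $v_k$ is the midpoint of $x_k$ and a point of $\X$. Applying Assumption~\ref{ass:reg}(i) twice gives
\[
H((v_k+x)/2)\preceq4H(v_k)\preceq16H(x_k)\qquad(x\in\X).
\]
For $x,x'\in\X$ and $u=x-x'$, Assumption~\ref{ass:sim} now yields
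\[
|\ip{\nabla P(x)-\nabla P(x')}u|\le\tfrac\delta2\norm u^2+8\lambda u^\top H(x_k)u\le N(u)^2.
\]
Lemma~\ref{lem:polar} gives (C2).

By Lemma~\ref{lem:anchor}(a) and~\eqref{eq:params}, we have $\tr(A(\mu\nabla^2\rho_{x_k})^{-1})\le\nu$ on $\K_k$. Since $\nabla^2h\succeq\mu\nabla^2\rho_{x_k}$, condition (C3) holds. The same bound gives $A\preceq\nu\mu\nabla^2\rho_{x_k}$ on $\K_k$. The function $\rho_{x_k}$ and its gradient vanish at $x_k$, and $\mu D_\omega(\cdot,x_k)\le4B_k$ on $\K_k$. Using~\eqref{eq:rho}, we obtain for $x\in\K_k$
\[
N(x-x_k)^2\le2\kappa\mu D_\omega(x,x_k)+2\nu\mu\rho_{x_k}(x)\le(8\kappa+2\nu)B_k\le R.
\]

\emph{The new point is an anchor.} Write $w=x_{k+1}$. The function $\ell_k$ is continuous and convex, because $M_k-h$ and $h-\eta_kV$ are. Validity and the bound on the gap state that, on $\K_k$,
\begin{equation}\label{eq:cert}
\ell_k(x)\le G_k(x)-G_k(w),\qquad\ell_k(x)+\eta_k(V(x)-V(w))\ge-\zeta.
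\end{equation}
In particular, $\ell_k(w)\le0$. Let $\K':=\{x\in\K_k:\ell_k(x)\le B_k\}$. For $x\in\K'$ and $s\in[0,1]$, convexity gives $\ell_k(w+s(x-w))\le sB_k$. Hence
\[
V(w+s(x-w))-V(w)\ge-(sB_k+\zeta)/\eta_k=-16ds-\tfrac1{25}.
\]
So $w$ is an anchor of $\K'$. It is then also an anchor of the compact convex subset $\K_{k+1}$, which contains $w$.

\emph{Contraction.} Convexity of $\omega$ and the bound $\rho_{x_k}\ge0$ give $G_k(w)\ge2\Phi(v_{k+1})$. Convexity of $\Phi-\mu\omega$, together with~\eqref{eq:rho} and~\eqref{eq:inv}, gives
\[
G_k(x^\star)\le\Phi(v_k)+\Phi^\star+\tfrac\mu4D_\omega(x^\star,x_k)\le2\Phi^\star+B_k.
\]
Therefore
\begin{equation}\label{eq:Gdiff}
G_k(x^\star)-G_k(w)\le B_k-2(\Phi(v_{k+1})-\Phi^\star).
\end{equation}
By~\eqref{eq:cert}, it follows that $x^\star\in\K'$.

Put $s=1/(100d)$ and $w_s=w+s(x^\star-w)$. The function $G_k-\mu D_\omega(\cdot,w)$ is convex. Combining this with Lemma~\ref{lem:anchor}(b) for the set $\K'$ gives
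\[
G_k(w_s)-G_k(w)\le s\bigl(G_k(x^\star)-G_k(w)\bigr)-\tfrac{s\mu}2D_\omega(x^\star,w).
\]
On the other hand, Assumption~\ref{ass:reg}(i) gives $V(w_s)-V(w)\le4ds$. So~\eqref{eq:cert} implies
\[
G_k(w_s)-G_k(w)\ge-\zeta-4ds\eta_k=-sB_k/2.
\]
Compare these two bounds, divide by $s$, and use~\eqref{eq:Gdiff}. This gives
\[
2(\Phi(v_{k+1})-\Phi^\star)+\tfrac\mu2D_\omega(x^\star,w)\le\tfrac32B_k=2B_{k+1},
\]
which is~\eqref{eq:inv} for $k+1$. Together with $x^\star\in\K'$, it also gives $x^\star\in\K_{k+1}$.
\end{proof}

\section{Proofs for the special cases}\label{app:cases}

\subsection{Regular kernels}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Fix $x,y\in\X$ and put $x_s=(1-s)x+sy$. In cases (a) and (b) we claim that
\[
H(x_s)=\sum_i\psi_i(s)\,u_iu_i^\top,
\]
where the vectors $u_i$ are fixed and the weights $\psi_i$ are positive, log-convex, and satisfy $\psi_i(s)\le(1-s)^{-2}\psi_i(0)$.

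In case~(a), take $u_i=a_i$ and $\psi_i(s)=c_i(a_i^\top x_s+b_i)^{-\vartheta_i}$. In case~(b), a congruence changes $\omega$ only by a constant. We may therefore assume $S(x_s)=\operatorname{diag}(1+s\beta_i)$ with all $\beta_i>-1$. Then
\[
H(x_s)=\sum_{i,l}\frac{\nabla S_{il}\,\nabla S_{il}^\top}{(1+s\beta_i)(1+s\beta_l)},
\]
which has the claimed form. Condition~(i) follows at once. By the Cauchy--Binet formula, $\det H(x_s)$ is a nonnegative combination of products of the $\psi_i$. It is therefore log-convex, which is condition~(ii).

In case~(c), let $U$ be the derivative of $S$ in direction $u$. Then
\[
u^\top H(x)u=\int_0^\infty\tr\bigl(U(S(x)+tI)^{-1}U(S(x)+tI)^{-1}\bigr)\,dt.
\]
By Lieb's theorem~\cite[Theorem~3]{lieb}, this integral is jointly convex in the positive definite matrix $S(x)$ and the matrix $U$. Hence $a^\top H(x)^{-1}a=\max_u\{2a^\top u-u^\top H(x)u\}$ is concave in $x$ for every $a$. Thus $H(x_s)^{-1}\succeq(1-s)H(x)^{-1}+sH(y)^{-1}$. This gives~(i). It also gives~(ii), because $\log\det$ is monotone and concave.
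\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Multiply all coordinates by $m$, so that $\sum_ix_i=m$ and $x_0=\mathbf 1$. Up to a positive factor and an affine term, $\omega(x)=\sum_i\phi(x_i)$, where $\phi''(a)=a^{-\vartheta}$ and $\phi(1)=\phi'(1)=0$. These changes do not affect $\lambda/\mu$ or $\mu D_\omega$. Put
\[
L=\frac mT,\qquad\lambda=\frac{128T}L,\qquad\mu=\frac1{32T\log L},\qquad\epsilon=\frac8\lambda=\frac L{16T},\qquad B_0=2L.
\]
Then $L\ge32$, $L^\vartheta\le T$, and $\lambda/\mu$ has the stated value. Let $W(a)=a^\vartheta/\lambda$ on $(0,2L]$, and continue it by its tangent line for $a>2L$. This function is convex and $C^1$, with
\[
0\le W'\le\tfrac1{16},\qquad W(a)\le\tfrac a{16},\qquad2W(2)\le\epsilon.
\]

\emph{The functions.} For distinct indices $i_1,\dots,i_T$ and $k\le T$, define
\[
p_k(x):=\max_{\pi\ge0,\ \pi_1+\dots+\pi_k=1}\ \sum_{t=1}^k\bigl[\pi_t(1-\pi_t)W(x_{i_t})-\pi_t(x_{i_t}+t\epsilon)\bigr],
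\]
and let $p:=p_T$. Each $p_k$ is convex, so Assumption~\ref{ass:sc} holds. The maximizer is unique, so $p_k$ is $C^1$, with gradient given by Danskin's formula. Lagrange duality gives
\[
p(x)=\min_{\theta\in\R}\Bigl\{-\theta+\sum_{t=1}^T\frac{(\theta-t\epsilon-x_{i_t}+W(x_{i_t}))_+^2}{4W(x_{i_t})}\Bigr\}.
\]
At the optimal $\theta$, the maximizer is $\pi_t=(\theta-t\epsilon-x_{i_t}+W(x_{i_t}))_+/(2W(x_{i_t}))$. Since $\pi_s\le1$,
\begin{equation}\label{eq:theta}
\theta\le x_{i_s}+W(x_{i_s})+s\epsilon\qquad(s=1,\dots,T).
\end{equation}

\emph{Similarity.} Fix $x$, and freeze $\theta$ at its optimal value. This gives a separable $C^1$ function $\bar p\ge p$ with $\bar p(x)=p(x)$. Some $x_{i_s}$ is at most $L$, so $\theta\le\frac98L$ by~\eqref{eq:theta}. Hence every term of $\bar p$ with $x_{i_t}>\frac65L$ vanishes near $x$.

For each of the other terms, the second derivative at $a=x_{i_t}$ is piecewise either zero or
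\[
\pi_t(1-\pi_t)W''+\frac{((1-2\pi_t)W'-1)^2}{2W}<\frac1W=\lambda\phi''(a).
\]
Here we used $WW''\le(W')^2\le1/256$. The strict inequality persists near $x$, so $\lambda\omega-\bar p$ is convex there. Thus the continuous function $\lambda\omega-p$ has a local affine support at every point, and it is therefore convex. Since $p$ is also convex, Assumption~\ref{ass:sim} holds with $\delta=0$.

\emph{The oracle.} We may assume that the method makes exactly $T-1$ queries $x^1,\dots,x^{T-1}$. Call its output $x^T$. Let $i_s$ be an unused index with the smallest coordinate in $x^s$, and answer the $s$th query using $p_s$. Then $x^s_{i_s}\le m/(m-T)\le2$.

Fix $s$ and put $x=x^s$. For $t>s$ we have $x_{i_t}\ge x_{i_s}$. The function $a-W(a)$ is increasing, so by~\eqref{eq:theta}
\[
x_{i_t}-W(x_{i_t})+t\epsilon\ge x_{i_s}-W(x_{i_s})+(s+1)\epsilon\ge x_{i_s}+W(x_{i_s})+s\epsilon\ge\theta.
\]
Hence $\pi_t=0$ for all $t>s$. The functions $p$ and $p_s$ therefore have the same value and gradient at $x^s$, and all answers are consistent with $p$.

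\emph{The error.} Taking $\pi_T=1$ and using $\omega\ge0$ gives $\Phi(x^T)\ge-2-L/16$. Let $u$ have coordinates $(L+1)/2$ at $i_1,\dots,i_T$ and $1/2$ elsewhere. This point is feasible. It satisfies $p(u)\le-15L/32$ and $\omega(u)\le m/5+TL\log L\le2m\log L$, so $\mu\omega(u)\le L/16$. Therefore
\[
\Phi(x^T)-\Phi^\star\ge\tfrac{11}{32}L-2>\tfrac14L=B_0/8.
\]
Finally, $D_\omega(x^\star,\mathbf 1)=\omega(x^\star)$, so the right side of~\eqref{eq:B0} equals $p(\mathbf 1)-p(x^\star)$. We have $p(\mathbf 1)\le0$, and $p\ge-17L/16$ because some $x_{i_s}$ is at most $L$. Thus~\eqref{eq:B0} holds.
\end{proof}

\end{document}
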